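# Querying Positive DL-Lite TBoxes with Minimized Concept Names: A Tetrachotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lutz, Manière, and Nolte showed that evaluating unions of conjunctive queries on circumscribed DL-Lite knowledge bases is coNExpTime-complete, and 2ExpTime-complete with role inclusions. They left open whether single conjunctive queries (CQs) are easier. We prove that they are not, even when the entire knowledge base is fixed. Three axioms suffice for coNExpTime-hardness, and six axioms, one of them a role inclusion, suffice for 2ExpTime-hardness.

Both bounds come from a classification. Fix any positive DL-Lite$^{\mathcal H}_{\mathsf{core}}$ TBox and any circumscription pattern that minimizes finitely many concept names and lets all other symbols vary. With the ABox and the query as input, CQ evaluation is then complete for NP, $\Pi^P_2$, coNExpTime, or 2ExpTime. We characterize the four cases and show that it is undecidable which of the last two applies.

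## 1 Introduction

Circumscription adds non-monotonic reasoning to description logics by admitting only models in which selected predicates are minimal. Lutz, Manière, and Nolte (2023), henceforth LMN, determined what this costs for unions of conjunctive queries (UCQs). The cost is high even in DL-Lite. Combined complexity rises from NP to coNExpTime for DL-Lite$_{\mathsf{core}}$, and to 2ExpTime for DL-Lite$^{\mathcal H}_{\mathsf{core}}$, which adds role inclusions.

Their lower bounds leave two hopes for better algorithms. First, they use unions, and LMN pose the complexity of single CQs as an open problem. Second, they treat the TBox as part of the input, whereas an application usually has one TBox and many queries. We show that neither restriction helps, even when both are imposed and the ABox is fixed too. For the TBox
$$\exists r^-\sqsubseteq\exists r,\qquad \exists r^-\sqsubseteq\exists c,\qquad \exists c^-\sqsubseteq M$$
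with $M$ minimized, there is a single ABox on which CQ evaluation is coNExpTime-complete. Three further axioms make it 2ExpTime-complete.

Our main result identifies exactly which TBoxes behave in this way. It covers all DL-Lite$^{\mathcal H}_{\mathsf{core}}$ TBoxes that are positive, that is, have no disjointness constraints. Any finite set of concept names may be minimized, with any preferences, and all other symbols vary. Table 1 gives an informal summary. A *choice* there is an existential restriction whose witness must satisfy a minimized concept name.

| Trees generated by the TBox | Complexity of (U)CQ evaluation |
|---|---|
| no choices | NP-complete |
| choices at bounded depth only | $\Pi^P_2$-complete |
| choices at unbounded depth, none below an ambiguous branching recursion | coNExpTime-complete |
| choices below an ambiguous branching recursion | 2ExpTime-complete |

*Table 1: Complexity for a fixed positive TBox and a fixed pattern without fixed predicates (Theorem 1).*

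The last border is the difficult one. Role inclusions may allow one sequence of roles to be followed in several ways. We isolate two forms of such ambiguity, each of which lets a CQ navigate an exponentially large tree. When both are absent, the query can inspect only polynomially many choices from any given element, and this yields a coNExpTime upper bound despite the role inclusions. We also prove that this border is undecidable (Theorem 2).

**Related Work.** Circumscribed description logics were studied systematically by Bonatti, Lutz, and Wolter (2009), and the guarded fragment by Lutz and Manière (2024). The results closest to ours are Theorems 5–7 of LMN and the coNExpTime and 2ExpTime lower bounds of Ngo, Ortiz, and Šimkus (2016) for DL-Lite with closed predicates. In both papers the TBox is part of the input, and 2ExpTime-hardness for DL-Lite is shown for UCQs. From this work we take the idea of storing information in edges to closed individuals. Our forest models simplify the unravelings of LMN, which go back to Manière (2022). Lemma 3 is a counterpart, in the presence of role inclusions, of their polynomial bound on neighborhoods.

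Lutz, Seylan, and Wolter (2019) classify individual DL-Lite TBoxes with closed predicates by data complexity, and our first border is analogous to theirs. For disjunctive inclusion dependencies, 2ExpTime-hardness with a fixed ontology is known (Bourhis et al. 2016). Removing unions by putting truth tables into the data is a standard device (Gottlob and Papadimitriou 2003). Our second form of ambiguity resembles the criterion for exponential ambiguity of finite automata (Weber and Seidl 1991).

## 2 Preliminaries

A *role* is a role name $r$ or its inverse $r^-$. A *basic concept* is a concept name or has the form $\exists r$ with $r$ a role. A *positive TBox* $\mathcal T$ is a finite set of inclusions $B\sqsubseteq B'$ between basic concepts and $r\sqsubseteq s$ between roles. An *ABox* $\mathcal A$ is a finite non-empty set of assertions $A(a)$ and $r(a,b)$, with individuals $\mathsf{ind}(\mathcal A)$. A *knowledge base* is a pair $\mathcal K=(\mathcal T,\mathcal A)$. The semantics is the usual one, with standard names.

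The *roles of $\mathcal T$* are its role names and their inverses, and $\rho$ is their number. On roles, $\sqsubseteq^*$ is the least preorder that contains the role inclusions of $\mathcal T$ and is closed under inverting both sides. On basic concepts, it is the least preorder that contains the concept inclusions and has $\exists r\sqsubseteq^*\exists s$ whenever $r\sqsubseteq^*s$. Adding an *$r$-edge* from $d$ to $e$ means adding $(d,e)$ to all $s$ with $r\sqsubseteq^*s$.

A *pattern* $\mathsf{CP}$ is a finite set of *minimized* concept names with a strict partial order $\prec$. All other symbols vary. For interpretations with the same domain, $\mathcal J<\mathcal I$ holds if:

- **(C1)** for each minimized $A$ with $A^{\mathcal J}\not\subseteq A^{\mathcal I}$, some $A'\prec A$ has $A'^{\mathcal J}\subsetneq A'^{\mathcal I}$;
- **(C2)** some minimized $A$ has $A^{\mathcal J}\subsetneq A^{\mathcal I}$ and $A'^{\mathcal J}=A'^{\mathcal I}$ for all $A'\prec A$.

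In particular, $\mathcal J<\mathcal I$ if some minimized name loses an instance and none gains one. The models of $\mathsf{Circ}(\mathcal K)$ are the $<$-minimal models of $\mathcal K$.

CQs and UCQs are defined as usual and contain no constants. The problem $\mathsf{Eval}(\mathcal T,\mathsf{CP})$ is to decide, given an ABox $\mathcal A$, a CQ $q$, and a tuple $\bar a$ of individuals, whether $q(\bar a)$ holds in all models of $\mathsf{Circ}(\mathcal T,\mathcal A)$. A minimal model in which it fails is a *countermodel*. The ABox and the query may use symbols outside $\mathcal T$.

A *walk* for a word $w=t_1\cdots t_k$ of roles is a sequence $d_0,\dots,d_k$ with $(d_{i-1},d_i)\in t_i^{\mathcal I}$ for all $i$. We write $w(x,y)$ for a path of atoms from $x$ to $y$ that spells $w$ and has fresh inner variables.

## 3 The Classification

Fix a positive TBox $\mathcal T$ and a pattern $\mathsf{CP}$.

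### 3.1 The four cases

A role $s$ of $\mathcal T$ is *closed* if $\exists s^-\sqsubseteq^*A$ for some minimized $A$, and *open* otherwise. Choose a representative of each class of $\sqsubseteq^*$-equivalent roles of $\mathcal T$. A basic concept $B$ *generates* a representative $s$ if

1. $s$ is $\sqsubseteq^*$-minimal among the roles with $B\sqsubseteq^*\exists s$, and
2. $B$ is not of the form $\exists r^-$ with $r^-\sqsubseteq^*s$.

Consider an element that has the concept names implied by $B$ and one outgoing $s$-edge for each $s$ generated by $B$. If $B=\exists r^-$, it also has one incoming $r$-edge. It has no other edges. Two facts are immediate from the definition:

- **(F1)** The element satisfies exactly the basic concepts $B'$ with $B\sqsubseteq^*B'$.
- **(F2)** For each generated $s$, it has exactly one $s$-successor.

The *generation graph* has the open roles as vertices, with $r\to s$ if $\exists r^-$ generates $s$. For open $r$, the tree $U_r$ has two kinds of vertices.

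- Its *nodes* are the words $r_1\cdots r_k$ with $r\to r_1\to\dots\to r_k$. The *sort* of this node is $r_k$, and the root $\varepsilon$ has sort $r$.
- Its *ports* are the leaves $ds$, where $d$ is a node of some sort $t$ and $s$ is a closed role generated by $\exists t^-$.

There is an $s$-edge from each node $d$ to its child $ds$. A node of sort $t$ has the concept names implied by $\exists t^-$, so no node satisfies a minimized name. By (F2), a word that spells a downward path from a node has only one walk from that node.

A node is *live* if there is a port below it. This depends only on its sort. A *component* is a strongly connected component of the generation graph that contains a cycle. It is *live* if its sorts are live, and *branching* if one of its vertices has two successors within it. A *$C$-node* is a node whose sort belongs to $C$.

**Definition 1.** A component $C$ is *ambiguous* if, for some $r\in C$, there are two walks in $U_r$ for the same word and from the same $C$-node such that

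- **(A1)** exactly one of them visits a port, or
- **(A2)** neither visits a port, and they end in distinct $C$-nodes of the same sort.

**Theorem 1.** *Let $\mathcal T$ be a positive DL-Lite$^{\mathcal H}_{\mathsf{core}}$ TBox and $\mathsf{CP}$ a pattern, so that no predicate is fixed. Then $\mathsf{Eval}(\mathcal T,\mathsf{CP})$ is*

1. *NP-complete if no basic concept generates a closed role;*
2. *$\Pi^P_2$-complete if some basic concept does, but no component is live;*
3. *coNExpTime-complete if some component is live, but none is live, branching, and ambiguous;*
4. *2ExpTime-complete if some component is live, branching, and ambiguous.*

*The upper bounds hold for UCQs and the lower bounds for Boolean CQs. In Cases 3 and 4, the lower bound holds for a single fixed ABox.*

Without role inclusions, a walk in $U_r$ is determined by its word and its start. Hence only Cases 1–3 occur for such TBoxes.

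**Example 1.** Minimize only $M$ and let
$$\begin{aligned}
\mathcal T_1&=\{\exists r^-\sqsubseteq\exists r,\ \ \exists r^-\sqsubseteq\exists c,\ \ \exists c^-\sqsubseteq M\},\\
\mathcal T_2&=\mathcal T_1\cup\{\exists r^-\sqsubseteq\exists s,\ \ \exists s^-\sqsubseteq\exists r,\ \ c\sqsubseteq r^-\}.
\end{aligned}$$
In both TBoxes, $c$ is the only closed role. For $\mathcal T_1$, the component $\{r\}$ is live and Case 3 applies. For $\mathcal T_2$, the component $\{r,s\}$ is live and branching. It satisfies (A1), because from the node $r$ of $U_r$ the role $r^-$ leads both to the root and to the port $rc$. So Case 4 applies.

This answers the question of LMN.

**Corollary 1.** *There are fixed ABoxes $\mathcal A_1,\mathcal A_2$ such that Boolean CQ evaluation is coNExpTime-complete on $\mathsf{Circ}(\mathcal T_1,\mathcal A_1)$ and 2ExpTime-complete on $\mathsf{Circ}(\mathcal T_2,\mathcal A_2)$. The same holds if $M$ is a closed predicate instead of a minimized one.*

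The last sentence follows from Lemma 4 below. For the ABoxes that we construct, the minimal models are exactly the models in which $M$ has only its asserted instances.

### 3.2 Fundamental observations

We first show that minimality concerns only a small part of a model.

**Lemma 1.** *Let $\mathcal I$ be a model of $\mathcal K=(\mathcal T,\mathcal A)$, and let $D\subseteq\Delta^{\mathcal I}$ contain $\mathsf{ind}(\mathcal A)$ and all instances of minimized names.*

1. *$\mathcal I$ is minimal iff no model $\mathcal J$ of $\mathcal K$ with domain $D$ satisfies (C1) and (C2).*
2. *If $\mathcal I$ is minimal, at most $\rho$ elements outside $\mathsf{ind}(\mathcal A)$ satisfy a minimized name.*

*Proof.* (1) A model with domain $D$ extends to domain $\Delta^{\mathcal I}$ by adding isolated elements without concept names. Conversely, given a model $\mathcal J<\mathcal I$, merge all elements outside $D$ into one element of $D$. The result is a model, because each basic concept true at a merged element was true at one of its preimages. Minimized names with $A^{\mathcal J}\subseteq A^{\mathcal I}$ keep their extension, so (C1) and (C2) are preserved.

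(2) For each role $r$ of $\mathcal T$ with $r^{\mathcal I}\neq\emptyset$, pick $e_r\in(\exists r^-)^{\mathcal I}$. Let $E$ consist of these elements and the individuals. Restrict all concept names to $E$ and keep only the edges between individuals. Then add an $r$-edge from each $d\in E\cap(\exists r)^{\mathcal I}$ to $e_r$. Elements of $E$ satisfy the same basic concepts of $\mathcal T$ as before, and all others satisfy none. The result is thus a model. It is smaller than $\mathcal I$ unless $E$ contains all instances of minimized names. ∎

A *base* is a finite interpretation $\mathcal B$ that satisfies $\mathcal A$ and the role inclusions, together with a set $\mathsf{tp}(d)$ for each element $d$. This is a $\sqsubseteq^*$-closed set of basic concepts over the symbols of $\mathcal T$. It consists of those that are true at $d$ in $\mathcal B$, and possibly further concepts $\exists r$ with $r$ open.

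For each $d$ and each open $r$ with $\exists r\in\mathsf{tp}(d)$, attach a copy of $U_r$ by an $r$-edge from $d$ to its root. A *wiring* identifies each port with a base element $e$, subject to $\exists s^-\in\mathsf{tp}(e)$ for the last letter $s$ of the port. We call the result a *forest model*. It is a model of $\mathcal K$, by (F1) and because each base element $d$ satisfies exactly $\mathsf{tp}(d)$. By Lemma 1(1), its minimality depends only on the base and can be checked in coNP.

**Lemma 2.** *If $q(\bar a)$ has a countermodel, then it has one that is a forest model with at most $|\mathsf{ind}(\mathcal A)|+\rho$ base elements.*

*Proof.* Let $\mathcal I$ be a countermodel, and let $D$ consist of the individuals and the instances of minimized names. Take $\mathcal I|_D$ as the base, with $\mathsf{tp}(d)$ read off from $\mathcal I$. This is a base because closed roles lead into $D$. Map the attached trees homomorphically to $\mathcal I$ by choosing witnesses top-down. Ports are mapped into $D$, which defines a wiring. The forest model maps homomorphically to $\mathcal I$, fixing $D$, so it falsifies $q(\bar a)$. Lemma 1 gives minimality and the size bound. ∎

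## 4 Upper Bounds

UCQ evaluation on circumscribed $\mathcal{ALCHIO}$ knowledge bases is in 2ExpTime (LMN, Theorem 1), and this covers Case 4. For the other cases, let $q$ be a UCQ whose CQs are renamed apart and have $n$ variables in total. Given a homomorphism from a CQ, a *piece* is a connected component of the variables that are mapped to nodes. Its image is a connected part of one tree and has a topmost node, its *top*.

### 4.1 No live component

If no component is live, then no node of depth at least $\rho$ is live, since its branch repeats a sort. A forest model as in Lemma 2 thus has polynomially many ports.

Whether such a model satisfies $q(\bar a)$ can be checked in NP. A piece whose top has depth at least $\rho$ has no neighboring variables, and can be moved to a node of the same sort at depth less than $\rho$. It therefore suffices to guess a homomorphism into the part of depth at most $\rho+n$. Guessing a base and a wiring, followed by two coNP checks, decides non-entailment. This gives the $\Pi^P_2$ bound of Case 2.

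In Case 1, close $\mathcal A$ under the role inclusions and the implied concept names. Let $\mathsf{tp}(a)$ be the $\sqsubseteq^*$-closure of the basic concepts asserted for $a$. To see that this is a base, let $B$ be asserted for $a$, and let $B\sqsubseteq^*\exists s$ with $s$ closed. A minimal $s'\sqsubseteq^*s$ with $B\sqsubseteq^*\exists s'$ is also closed, and so it is not generated. Hence $B$ stems from a role assertion that gives $a$ an $s$-successor.

The resulting forest model has no ports and maps homomorphically to every model of $\mathcal K$. It is minimal, since its minimized names have only entailed instances. So it suffices to evaluate $q$ in this model, which is possible in NP.

### 4.2 No ambiguous branching

We turn to Case 3. Obtain $U_r^*$ from $U_r$ by identifying all ports with a new element $*$ and adding an $r$-edge from $*$ to the root. The element $*$ satisfies all concept names and has a loop for every role. Consider all homomorphisms from the conjunction of the CQs in $q$ to $U_r^*$. The *window* $N_r$ is the set of live nodes in the images of pieces with top $\varepsilon$. It is prefix-closed, has depth less than $n$, and can be computed in exponential time.

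We use the following observation both in forest models and in $U_r^*$.

> (†) Let a connected set $P$ of variables be mapped to nodes, with top $d$ of sort $s$. Suppose that all atoms meeting $P$ are satisfied and that no neighbor of $P$ is mapped to a node in the subtree of $d$. Then all live nodes in the image of $P$ belong to $d\cdot N_s$.

Indeed, we may shift $P$ to $U_s$ and send all other variables to $*$. This is a homomorphism, since every edge that leaves the subtree of $d$ becomes an edge to $*$.

It follows that windows are closed under suffixes: if $dv\in N_r$ and $d$ has sort $s$, then $v\in N_s$. To see this, restrict a piece witnessing $dv\in N_r$ to the subtree of $d$, and apply (†) to a connected part whose image contains $dv$.

**Lemma 3 (Window Lemma).** *If no component is live, branching, and ambiguous, then $|N_r|$ is bounded by a polynomial in $n$ that depends only on $\mathcal T$ and $\mathsf{CP}$.*

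*Proof.* Let $C$ be the component of $r$, or $\{r\}$ if $r$ lies in none. It suffices to bound the number of $C$-nodes in $N_r$. Every other member has the form $dv$, where $d$ is a child of such a $C$-node, $d$ has a sort $s\notin C$, and $v\in N_s$. We can then use induction along the strongly connected components.

If $r$ is not live, then $N_r$ is empty. If $C$ is not branching, then there are at most $n$ $C$-nodes of depth less than $n$. In the remaining case, $C$ is not ambiguous. Since (A2) fails, the port-free walks for a given word from a given $C$-node end in at most $\rho$ different $C$-nodes.

For variables $x,y$ and a sort $s\in C$, fix a simple path $\pi_{x,s,y}$ in $q$ from $x$ to $y$ whose word has a port-free walk from the root of $U_s$, if there is such a path. Call a $C$-node of $U_r$ *exceptional* if some prefix of a fixed path has a port-free walk from that node to the root. The root is exceptional, by the empty prefix. There are at most $\rho n^3$ prefixes. Reversing the walks shows that there are at most $\rho^2n^3$ exceptional nodes.

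Let $z$ be a non-exceptional $C$-node of sort $s$, and let $e\in N_r$ be a $C$-node in its subtree. Take a homomorphism $h$ and a piece that witness $e\in N_r$, with $h(y)=e$. The piece contains a simple path to $y$ from a variable at the root. Let $x$ be the last variable on this path with $h(x)=z$. The rest of the path is mapped into the subtree of $z$, so $\pi_{x,s,y}$ is defined.

We claim that $h$ maps no variable of $\pi_{x,s,y}$ to $*$. Otherwise, consider the first step into $*$.

- If it uses the edge above the root, then $z$ is exceptional.
- If it uses a port, then a prefix of $\pi_{x,s,y}$ has a walk from $z$ to a port. By the choice of $\pi_{x,s,y}$, the same prefix has a port-free walk from $z$ within the subtree of $z$. This is (A1).

Both are impossible. So $e$ is the end of a port-free walk for $\pi_{x,s,y}$ from $z$, and there are at most $\rho n^2$ such nodes $e$.

Every $C$-node in $N_r$ is exceptional or lies in the subtree of a non-exceptional child of an exceptional node. Their number is thus at most $\rho^2n^3(1+\rho^2n^2)$. ∎

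We now give a NExpTime algorithm for non-entailment. It guesses a base as in Lemma 2, with domain $D$, and checks minimality by brute force.

A *trace* is a pair $(P,f)$, where $P$ is a connected set of variables and $f$ maps the neighbors of $P$ to $D$. A forest model *realizes* the trace if $P$ can be mapped to nodes so that, together with $f$, all atoms meeting $P$ are satisfied. Thus $q(\bar a)$ holds iff some CQ of $q$ has a partial map into $D$ that

- sends the answer variables to $\bar a$,
- satisfies the atoms within its domain, and
- induces a realized trace on each connected component of the remaining variables.

There are exponentially many traces. The algorithm guesses a set $\Pi$ of traces and checks that this condition fails when "realized" is replaced by "in $\Pi$". It remains to decide whether some wiring realizes only traces from $\Pi$.

A *state* of sort $s$ is a wiring of the ports of the nodes in $N_s\cup\{\varepsilon\}$. By Lemma 3, there are exponentially many states. A state is *safe* if $\Pi$ contains all traces realized with top $\varepsilon$ in $U_s$ using only these ports. It is *safe below* $d\in D$ if this remains true after adding an $s$-edge from $d$ to the root. A state of sort $t$ is a *$t$-successor* of a state of sort $s$, where $s\to t$, if they agree: for all $tv\in N_s$, the former wires the ports of $v$ as the latter wires those of $tv$.

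Start with all safe states, and repeatedly delete any state of a sort $s$ that has no remaining $t$-successor for some $t$ with $s\to t$. Accept if, for each copy of a tree $U_r$ attached to an element $d$, some surviving state of sort $r$ is safe below $d$.

If a suitable wiring exists, then the states it induces survive, and the algorithm accepts. Conversely, if the algorithm accepts, assign surviving states to all nodes top-down, and wire each port according to the state of its own node. By suffix closure, every assigned state agrees with this wiring. By (†), every realization of a trace uses only ports in the state at its top, so the trace is in $\Pi$. This proves the upper bound of Case 3.

## 5 Lower Bounds

NP-hardness always holds. On ABoxes that use only a role name outside $\mathcal T$, the problem is ordinary CQ evaluation. For the other bounds, we first show how to program a single CQ.

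### 5.1 Tests

An individual $b$ is *universal* in $\mathcal A$ if $\mathcal A$ contains $A(b)$ and $r(b,b)$ for all concept names $A$ and role names $r$ of $\mathcal T$.

**Lemma 4.** *If $\mathcal A$ has a universal individual, then a model of $(\mathcal T,\mathcal A)$ is minimal iff each minimized name holds only at the individuals for which it is classically entailed.*

*Proof.* On any domain that contains $\mathsf{ind}(\mathcal A)$, close the ABox under $\mathcal T$, using the universal individual as the witness for all existential restrictions. This gives a model whose minimized names have only entailed instances. Every model has these instances, and so the claim follows. ∎

In particular, closed roles then lead only to individuals in minimal models.

A *test* for $\mathcal A$ consists of a set of atoms over the roles of $\mathcal T$, a set of variables called *probes*, and a Boolean circuit. The circuit has an input "$y=b$" for each probe $y$ and each $b\in\mathsf{ind}(\mathcal A)$. Probes need not occur in atoms. The test *fires* in an interpretation if some assignment satisfies the atoms, sends the probes to $\mathsf{ind}(\mathcal A)$, and makes the circuit true.

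**Lemma 5.** *Let $\mathcal A$ have a universal individual. One can compute in polynomial time an ABox $\mathcal A'$ from $\mathcal A$ alone, and a Boolean CQ $q$ from any finite set of tests, such that $\mathsf{Circ}(\mathcal T,\mathcal A')\models q$ iff in every model of $\mathsf{Circ}(\mathcal T,\mathcal A)$ some test fires.*

*Proof.* Add fresh individuals $0$, $1$, and $g_{ij}$ for $i,j\in\{0,1\}$. Using fresh role names, assert
$$\mathsf{in}_1(g_{ij},i),\quad \mathsf{in}_2(g_{ij},j),\quad \mathsf{out}(g_{ij},1-ij),\quad \mathsf{one}(1,1).$$
For $b,b'\in\mathsf{ind}(\mathcal A)$, assert $\mathsf{is}_b(b',1)$ if $b=b'$, and $\mathsf{is}_b(b',0)$ otherwise.

Rename the tests apart, and write the disjunction of their circuits with NAND gates. The query contains the atoms of all tests and has a variable for each wire. It contains $\mathsf{is}_b(y,o)$ for the wire $o$ of each input "$y=b$". For each gate with inputs $o_1,o_2$ and output $o$, it contains $\mathsf{in}_1(x,o_1)$, $\mathsf{in}_2(x,o_2)$, and $\mathsf{out}(x,o)$ with $x$ fresh. Finally, it contains $\mathsf{one}(o,o)$ for the output wire.

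By Lemma 4, each model of $\mathsf{Circ}(\mathcal T,\mathcal A')$ is a model of $\mathsf{Circ}(\mathcal T,\mathcal A)$. If a test fires in it, then $q$ holds, because the other tests can be mapped to the universal individual. Conversely, take a model of $\mathsf{Circ}(\mathcal T,\mathcal A)$ in which no test fires. Add the fresh individuals and interpret the fresh roles exactly as asserted. The result is minimal by Lemma 4 and falsifies $q$. ∎

We can now treat Case 2. Let $B$ generate a closed role $s$. We reduce from the truth of Boolean sentences $\forall X_1\cdots X_m\exists Y_1\cdots Y_k\,\psi$, which is $\Pi^P_2$-hard (Stockmeyer 1976). The ABox has two universal individuals $*$ and $*'$, and individuals $a_1,\dots,a_m$. It asserts $B(a_i)$ if $B$ is a concept name, and $r(*,a_i)$ if $B=\exists r^-$.

There is one test, with atoms $s(x_i,y_i)$ and probes $x_i,y_i,z_j$. Its circuit checks that $x_i=a_i$ for all $i$, and that $\psi$ is true when $X_i$ is read as "$y_i=*$" and $Y_j$ as "$z_j=*$".

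In every minimal model, each $a_i$ has an individual as an $s$-successor. So the test fires if the sentence is true. If the sentence is false, take a refuting valuation of the $X_i$. Give $a_i$ its implied concept names and an $s$-edge to $*$ or $*'$, according to whether $X_i$ is true or false. Send the edges for all other generated roles to $*$. This is a minimal model by (F1) and Lemma 4, and by (F2) the test does not fire.

### 5.2 Live components

We reduce from two labeling problems over a finite alphabet $\Gamma$ with a start symbol $\gamma_0$. For $J=\{0\}$ or $J=\{0,1\}$, a *labeling* is a map $\chi:J^*\to\Gamma$ with $\chi(\varepsilon)=\gamma_0$. The input is a number $n$ in unary and a circuit $F$.

- **Line** ($J=\{0\}$). Is there a labeling such that $F$ accepts every pair of sequences of $n+1$ consecutive labels?
- **Tree** ($J=\{0,1\}$). Is there a labeling such that, for all $v\in J^*$ and $v_1,\dots,v_4\in J^n$, the circuit $F$ accepts the words $v_i$ together with the labels on the four paths from $v$ to $vv_i$?

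**Lemma 6.** *For suitable fixed alphabets, Line is NExpTime-hard and Tree is 2ExpTime-hard.*

The proof is routine and is given in the appendix.

Let $C$ be a live component. We shall represent the elements of $J^*$ by certain nodes and store their labels in the wiring. The TBox need not have any concept name that distinguishes these nodes, so the query must recognize them from the wiring too. We achieve this by placing each of them on a shortest path between two ports.

There are $r\in C$ and ports $p_1,p_2$ of $U_r$ with different first letters. To find them, follow a branch from a $C$-node to a port. Let $r$ be the sort of the last $C$-node on it, and let $p_1$ be the rest of the branch. Call the non-root nodes of sort $r$ in $U_r$ *loops*, and put $p_2=\ell p_1$ for some loop $\ell$. The first letter of $p_2$ is in $C$, and that of $p_1$ is not. The distance between $p_1$ and $p_2$ is therefore $L=|p_1|+|p_2|$.

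Fix a loop $\lambda$ with $|\lambda|>4L$. Let $u_j$, for $j\in J$, be loops neither of which is a prefix of the other. For Line, any loop will do. For Tree, they are chosen in Section 5.3. Put $w_j=u_j\lambda$, and define the *site* of $v=j_1\cdots j_k$ to be the node
$$\sigma(v)=\lambda\,w_{j_1}\cdots w_{j_k}.$$
The *ball* of a site consists of the vertices of $U_r$ within distance $2L$ of it. Distinct sites have distance greater than $4L$, so balls are disjoint, and no ball contains the root. Since all sites end in $\lambda$, all balls are isomorphic. We may thus speak of the *position* of a vertex in its ball. In particular, $p_1$ and $p_2$ name positions.

A *color* is an element of $\Gamma\times J$. The ABox $\mathcal A$ consists of

- a universal individual $*$,
- a universal individual $[\kappa,p]$ for each color $\kappa$ and each position $p$ of a port, and
- the assertion $r(*,a)$ for a further individual $a$.

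It does not depend on $n$ or $F$.

A labeling $\chi$ gives $v$ the color $\hat\chi(v)=(\chi(v),j)$, where $j$ is the last letter of $v$, or $0$ if $v=\varepsilon$. Its *intended model* $\mathcal I_\chi$ consists of $\mathcal A$, closed under the role inclusions, and $U_r$ with its root identified with $a$. The port at position $p$ in the ball of $\sigma(v)$ is wired to $[\hat\chi(v),p]$. All other ports are wired to $*$. This is a minimal model by (F1) and Lemma 4.

Let $\mathsf{mark}(x)$ stand for $p_1(x,y_1)\wedge p_2(x,y_2)$, with fresh probes $y_1,y_2$. Under an assignment that satisfies these atoms, $x$ *shows* the color $\kappa$ if $y_1$ and $y_2$ are sent to $[\kappa,p_1]$ and $[\kappa,p_2]$. A circuit can check this.

**Lemma 7.** *In $\mathcal I_\chi$, a variable $x$ shows $\kappa$ iff it is sent to a site $\sigma(v)$ with $\hat\chi(v)=\kappa$.*

*Proof.* The "if" direction holds by (F2). For the converse, we are given a walk of length $L$ from $[\kappa,p_1]$ to $[\kappa,p_2]$ that reaches the image of $x$ after $|p_1|$ steps.

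Give each individual $[\kappa',p]$ the position $p$. If the position of an element has distance less than $2L$ from the center, then each neighbor of that element has an equal or adjacent position. Since $|p_1|+L<2L$, this applies along the whole walk. The positions along the walk thus lead from $p_1$ to $p_2$ in at most $L$ steps. They must form the unique shortest path between these two leaves.

The inner vertices of this path are not ports. So the inner elements of the walk are nodes, and they all lie in one ball. The image of $x$ is the center $\sigma(v)$ of that ball. Its port $p_1$ is wired to $[\kappa,p_1]$, so $\hat\chi(v)=\kappa$. ∎

We use the following tests, each given by its atoms and its firing condition.

- **(T1)** $\lambda(x_0,x)\wedge\mathsf{mark}(x)$, with $x_0$ a probe. The condition is that $x_0=a$ and $x$ does not show $(\gamma_0,0)$.
- **(T2)** $\mathsf{mark}(x)\wedge w_j(x,x')\wedge\mathsf{mark}(x')$, for each $j\in J$. The condition is that $x$ shows a color and $x'$ shows no color in $\Gamma\times\{j\}$.

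By Lemma 7 and (F2), these tests do not fire in any $\mathcal I_\chi$.

Conversely, let $\mathcal I$ be any minimal model in which they do not fire. Choose a homomorphism $g:U_r\to\mathcal I$ with $g(\varepsilon)=a$. It sends ports to individuals by Lemma 4. Induction on $v$, using (T1) and (T2), yields a labeling $\chi$ such that
$$g(\sigma(v)p_i)=[\hat\chi(v),p_i]\qquad\text{for all } v\in J^* \text{ and } i\in\{1,2\}.\tag{1}$$

For Line, we add one more test. It has two disjoint chains of $n+1$ variables. Consecutive variables $x,x'$ are joined by $w_0(x,x')$, and every chain variable carries $\mathsf{mark}$. The test fires if all chain variables show colors and $F$ rejects the two sequences of labels.

If $\chi$ is a solution, this test does not fire in $\mathcal I_\chi$, by Lemma 7 and (F2). If no test fires in some minimal model, then the labeling in (1) is a solution, since $g$ supplies an assignment for every pair of sequences. By Lemmas 5 and 6, CQ evaluation is coNExpTime-hard for a fixed ABox. This completes Case 3.

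### 5.3 Ambiguous components

For Tree, the query must be able to move from a site to either of its two successors using the same atoms. Ambiguity makes this possible.

**Lemma 8.** *Let $C$ be live, branching, and ambiguous. One can choose the loops $u_0,u_1$, at most one further test (T3) that fires in no $\mathcal I_\chi$, and a set of atoms $\mathsf{step}(x,x')$ with a circuit condition on its probes, such that:*

1. *If $\mathsf{step}(x,x')$ and its condition are satisfied in $\mathcal I_\chi$ with $x,x'$ at sites, then these sites are $\sigma(v)$ and $\sigma(vj)$ for some $v$ and $j$.*
2. *If (T1)–(T3) do not fire in a minimal model and $g$ is as above, then for all $v$ and $j$, $\mathsf{step}(x,x')$ and its condition can be satisfied with $x,x'$ at $g(\sigma(v)),g(\sigma(vj))$.*

*Proof.* For each $r'\in C$, the tree $U_{r'}$ occurs as a subtree of $U_r$ at arbitrarily large depth. So we may take the two walks of Definition 1 in $U_r$, and we may push them down by prefixing a loop. Let $z$ be their start and $w$ their word.

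*Suppose that (A1) holds.* Choose a witness in $U_r$ with $w$ as short as possible. One walk then ends in a node $f$, and the other meets its only port $p$ in its last step. Push the walks down until $|z|>|w|+2L$, and put $m=|z|+|w|$. As $C$ is branching, we can choose $u_0,u_1$ longer than $m$.

For a site $d$, the port $dp$ lies below $d$ at a depth greater than $2L$ and at most $m$. It therefore belongs to no ball, and $\mathcal I_\chi$ wires it to $*$. Hence the following test fires in no $\mathcal I_\chi$.

- **(T3)** $\mathsf{mark}(x)\wedge p(x,y)$, with $y$ a probe. The condition is that $x$ shows a color and $y\neq*$.

With fresh $x_1,x_2$ in each occurrence, put
$$\mathsf{link}(x,y)=z(x,x_1)\wedge w(x_1,x_2)\wedge f(y,x_2).$$
Let $\mathsf{step}(x,x')$ be
$$\bigwedge_{j\in\{0,1\}}\mathsf{link}(x,y_j)\wedge\mathsf{mark}(y_j)\wedge w_j(y_j,y_j')\wedge\mathsf{link}(x',y_j'),$$
with the condition that $y_0$ or $y_1$ shows a color. The idea is that one conjunct performs the step while the other escapes to $*$.

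For Point 2, let $d$ be a site. The port-free walk shows that $\mathsf{link}(g(d),g(d))$ holds. Since (T3) does not fire, we have $g(dp)=*$. The other walk and the loops at $*$ thus show that $\mathsf{link}(g(d),*)$ holds. So we can send $y_j,y'_j$ to $g(\sigma(v)),g(\sigma(vj))$, and $y_{1-j},y'_{1-j}$ to $*$.

For Point 1, we first show that if $\mathsf{link}(d,d')$ holds in $\mathcal I_\chi$ for sites $d,d'$, then $d=d'$. By (F2), there is a walk for $w$ from $dz$ to the node $d'f$. As long as it stays on nodes, it stays below $d$. It cannot pass through a port, since a proper prefix of $w$ would then witness (A1). So $d'f$ lies at depth at most $m$ below $d$. It also lies at depth at most $m$ below $d'$. Distinct sites on one branch are more than $m$ apart, and thus $d=d'$.

Now suppose that $y_j$ shows a color. By Lemma 7 it is at a site, and this must be the site $\sigma(v)$ of $x$. By (F2), $y_j'$ is at $\sigma(vj)$, and therefore so is $x'$.

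*Suppose that (A1) fails.* Then (A2) holds. Let $e_0,e_1$ be the ends of the two walks. There is a path $\beta$ within $C$ from their common sort to $r$ such that $e_0\beta$ and $e_1\beta$ are prefix-incomparable. If $e_0$ and $e_1$ are incomparable, any such path will do. Otherwise, say $e_1=e_0t$. As $C$ is branching, we can choose $\beta$ so that it is not a prefix of $ttt\cdots$. Then it is not a prefix of $t\beta$, as required.

Put $\tilde w=w\beta\lambda$, and push the walks down until $|z|>3|\tilde w|$. Let $u_j=e_j\beta$ and
$$\mathsf{step}(x,x')=z(x,x_1)\wedge\tilde w(x_1,x').$$
No condition and no further test are needed. Point 2 holds because $\tilde w$ has a walk from $z$ to each $w_j=e_j\beta\lambda$.

For Point 1, let $x$ be at the site $d$. By (F2), $x_1$ is at $dz$. A walk for $\tilde w$ from $dz$ cannot reach $d$ along nodes. It cannot pass through a port either, since $\tilde w$ has a port-free walk from $z$ and (A1) fails. So $x'$ is strictly below $d$, at depth at most $|z|+|\tilde w|$. Each $w_j$ has length at least $|z|-|\tilde w|$. Sites two or more generations below $d$ thus have depth at least $2(|z|-|\tilde w|)>|z|+|\tilde w|$. Hence $x'$ is at $dw_0$ or $dw_1$. ∎

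For Tree, we use (T1)–(T3) and one more test. It has four chains of $n+1$ variables that share their first variable. Consecutive variables are joined by $\mathsf{step}$, and every chain variable carries $\mathsf{mark}$. The test fires if all step conditions hold, all chain variables show colors, and $F$ rejects. The labels are read from the first components of the colors, and the words $v_1,\dots,v_4$ from the second components.

If $\chi$ is a solution, then no test fires in $\mathcal I_\chi$, by Lemma 7 and Lemma 8(1). If no test fires in some minimal model, then the labeling in (1) is a solution, by Lemma 8(2). Lemmas 5 and 6 give 2ExpTime-hardness for a fixed ABox. This completes the proof of Theorem 1.

## 6 Telling the Cases Apart

Cases 1 and 2 can be recognized in polynomial time by graph reachability. Ambiguity is different, because two simultaneous walks in a tree can behave like two stacks.

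**Theorem 2.** *It is undecidable whether a given positive TBox with a single minimized concept name falls under Case 3 or Case 4. Unless coNExpTime = 2ExpTime, it is therefore undecidable whether $\mathsf{Eval}(\mathcal T,\mathsf{CP})$ is in coNExpTime.*

*Proof.* Consider machines with a left and a right stack over disjoint alphabets. A transition $\theta=(q,m_L,m_R,q')$ changes the state from $q$ to $q'$ and operates on both stacks. An operation is a symbol $t$, meaning push $t$, or an inverse $t^-$, meaning pop $t$. We require that at most one transition applies to any configuration, and none in the halting state $q_h$.

It is undecidable whether such a machine reaches $q_h$ from its initial state $q_0$ and empty stacks. Indeed, it can simulate a Turing machine by first pushing two end markers and then moving tape symbols between the stacks. When it pops an end marker, it pushes the marker back, while pushing on the other stack a padding symbol that is later skipped.

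Given a machine, we use all its states and stack symbols as role names. Further role names are $r,s,b_L,b_R,\#,o,c$, and $\theta_1,\theta_2,\theta_3$ for each transition $\theta$. We minimize $M$. The TBox contains $\exists c^-\sqsubseteq M$ and the following inclusions, where $t\Rightarrow t'$ abbreviates $\exists t^-\sqsubseteq\exists t'$:

- $r\Rightarrow r,s,b_L,b_R$, as well as $s\Rightarrow r$, $b_R\Rightarrow\#$, and $q_h\Rightarrow o$;
- $t\Rightarrow t'$ if $t$ is $b_L$ or a left symbol, and $t'$ is a left symbol or a state;
- $t\Rightarrow t'$ if $t$ is $\#$ or a right symbol, and $t'$ is a right symbol, some $\theta_2$, or $c$;
- $q\Rightarrow\theta_1$ and $\theta_2\Rightarrow\theta_3$ for each transition $\theta$ with source $q$.

To *couple* roles $(t,t')$, we add $t\sqsubseteq k$ and $t'\sqsubseteq k$ for a fresh role name $k$. We couple $(b_L,b_R)$, $(q_0,\#)$, and $(o,c)$. For each $\theta=(q,m_L,m_R,q')$, we also couple
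$$(\theta_1,m_R),\quad(\theta_1^-,\theta_2),\quad(q^-,\theta_3),\quad(m_L,\theta_3^-),\quad(q',\theta_2^-).$$

Generation is exactly $\Rightarrow$, and $c$ is the only closed role. The component $C=\{r,s\}$ is live and branching. Each couple has one role from the subtrees entered by $b_L$ and one from those entered by $b_R$. So the only non-deterministic step in any tree leads from a node $d$ of sort $r$ to $db_L$ or $db_R$. In particular, no component other than $C$ is ambiguous.

Once two walks have split in this way, they move by couples or by their componentwise inverses. They can leave the two subtrees only together, by returning to $d$. Hence (A2) fails, and (A1) holds iff two split walks can apply the couple $(o,c)$.

Write $(X,Y)$ for the pair of nodes $db_LX$ and $db_R\#Y$. We represent the configuration with state $q$ and stacks $X,Y$ by $(Xq,Y)$. After the split, the only way forward is $(q_0,\#)$, which produces the initial configuration. A transition $\theta$ that changes the stacks $X,Y$ to $X',Y'$ corresponds to the chain
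$$(Xq,Y),\ \ (Xq\theta_1,Y'),\ \ (Xq,Y'\theta_2),\ \ (X,Y'\theta_2\theta_3),\ \ (X',Y'\theta_2),\ \ (X'q',Y').$$

Each of the four inner pairs admits only the two moves adjacent to it in this chain. For the first and third, this holds because nodes of sort $\theta_1$ and $\theta_3$ are leaves. For the second and fourth, the right walk must use $\theta_2^-$ or $\theta_3$. Of the four candidate moves, two require the left node to have sort $q$, and the other two require its sort to be $b_L$ or a stack symbol.

From a configuration, the walks can only enter such a chain from either end, apply $(o,c)$ if the state is $q_h$, or undo $(q_0,\#)$. Undoing $(q_0,\#)$ leads back to $(db_L,db_R)$ or to a dead end. A chain with an inapplicable stack operation is also a dead end.

The reachable configurations are therefore those connected to the initial one in the undirected configuration graph. We conclude with the argument of Post (1947). Every configuration has at most one successor, and halting configurations have none. So a halting configuration is connected to the initial one iff the machine halts. Thus Case 4 applies if the machine halts, and Case 3 applies otherwise. ∎

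## 7 Conclusion

The coNExpTime and 2ExpTime bounds of LMN for DL-Lite cannot be improved by passing to CQs, even for one fixed positive knowledge base with one minimized concept name. For positive DL-Lite$^{\mathcal H}_{\mathsf{core}}$ TBoxes without fixed predicates, Theorem 1 determines the complexity of every individual TBox.

We do not know the classification in the presence of disjointness constraints or fixed concept names. The former may rule out universal individuals, and the latter may force arbitrarily many instances of minimized names. Both would require new arguments.

## Appendix: Proof of Lemma 6

**Line.** It is NExpTime-hard to decide whether a graph on $\{0,1\}^m$, given by an adjacency circuit, is 3-colorable (Papadimitriou and Yannakakis 1986). Take $\Gamma=\{\#,0,1,R,G,B\}$, $\gamma_0=\#$, and $n=2m+2$. The circuit $F$ checks two conditions on a pair of sequences.

- Each sequence that starts with $\#$ has the form $\#\,i\,c\,\#\,i'$, where $i,i'\in\{0,1\}^m$, $c\in\{R,G,B\}$, and $i'=i+1\bmod 2^m$.
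- If both sequences start with $\#$ and their first addresses are adjacent, then their letters $c$ differ.

A 3-coloring yields a periodic solution. Conversely, the first $2^m$ blocks $\#\,i\,c$ of a solution list all vertices and define a 3-coloring.

**Tree.** Alternating exponential space equals 2ExpTime (Chandra, Kozen, and Stockmeyer 1981). Fix an alternating machine for a 2ExpTime-hard language that uses $2^m$ cells, with $m$ polynomial in the input length. We may assume that the initial state is universal, that all computations reach an accepting or rejecting state, and that the head never leaves the tape. Every configuration has two successors, numbered $0$ and $1$, and halting configurations are their own successors.

Configurations are words of length $2^m$ over a fixed alphabet $\Theta$. Cell $i$ of successor $j$ is a fixed function $\delta_j$ of the cells $i-1,i,i+1$, with indices taken modulo $2^m$.

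Let $\Gamma$ consist of $\Theta$, four *header* symbols $\#_{j_0j_1}$ with $j_0,j_1\in\{0,1\}$, and a further header symbol $\gamma_0$, for which $(j_0,j_1)=(0,1)$. A vertex $v$ labeled by a header represents the configuration whose cell $i\in\{0,1\}^m$ is $\chi(v0i)$. For $b\in\{0,1\}$, the vertex $v1b$ is to represent its successor number $j_b$.

Take $n=m+3$. The circuit $F$ rejects exactly when $v$ has a header and the four paths exhibit a violation of one of these requirements:

1. Each $v1b$ has a header.
2. Each cell of $v$ is in $\Theta$ and contains no rejecting state.
3. If a cell of $v$ contains a universal state, then $(j_0,j_1)=(0,1)$.
4. If $\chi(v)=\gamma_0$, then each cell of $v$ agrees with the initial configuration.
5. Cell $i$ of $v1b$ is $\delta_{j_b}$ applied to the cells $i-1,i,i+1$ of $v$.

Every violation is visible on four paths of length $n$, and $F$ can be built in polynomial time. An accepting strategy yields a solution, with a tape symbol at all unused vertices. Conversely, in any solution the vertices in $(1\{0,1\})^*$ represent a computation tree. It starts in the initial configuration, contains both successors of every universal configuration, and never rejects. So the machine accepts. ∎
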